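# The limits of smoothness for MTS with a reduced number of predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Abdel Sadek and Eliáš (2024) showed that one action prediction every $a$ steps gives a deterministic competitive ratio of $O(a(1+\xi))$ for metrical task systems (MTS). Here $\xi$ is the prediction error divided by the cost of an offline solution. We determine how far this can be improved on a given state space.

For known $\xi$, we find the best deterministic ratio on every proper metric space, up to an absolute constant. In $\mathbb R^D$ it is $\Theta((a(1+\xi))^{D/(D+1)})$. Our main result shows that no deterministic algorithm attains this for all $\xi$ at once. A smoothness function is achievable in $\mathbb R^D$, up to a constant factor, if and only if an explicit series converges. On the line, smoothness $O(\sqrt{\xi\log\xi}\,\log\log\xi)$ is impossible, while $O(\sqrt{\xi\log\xi}\,(\log\log\xi)^{1+\epsilon})$ is possible. The same characterization holds for $k$-server, uniformly in $k$.

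## 1 Introduction

In a metrical task system (Borodin et al., 1992), an algorithm moves in a metric space $(M,d)$, starting at $x_0$. At time $t$ it sees a function $\ell_t\colon M\to[0,\infty]$, chooses a state $x_t$, and pays $d(x_{t-1},x_t)+\ell_t(x_t)$. A central example is the $k$-server problem, whose states are configurations of $k$ servers.

An *action prediction* (Antoniadis et al., 2020) proposes a state for the current step. The error $\eta$ with respect to an offline solution OFF is the total distance between the received predictions and the corresponding states of OFF. An algorithm's *consistency* is its competitive ratio at error zero. Its *smoothness* describes this ratio as a function of the relative error $\xi=\eta/\mathrm{OFF}$.

Since predictions can be expensive, Abdel Sadek and Eliáš (2024) introduced *well-separated queries*, in which any two queries must be at least $a$ steps apart. Their deterministic algorithm pays $O(a)(\mathrm{OFF}+2\eta)$ against every offline solution simultaneously. Their matching lower bound uses a large uniform metric, and they point to sublinear smoothness for problems other than caching as an open question.

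Many state spaces contain no large, nearly uniform subsets. We ask what the correct dependence on $a$ and $\xi$ is in such spaces.

### 1.1 Our results

All algorithms in this paper are deterministic. The space $\mathbb R^D$ carries an arbitrary norm, and we write
$$q=D+1,\qquad \theta=D/(D+1).$$
Let $g\colon[0,\infty)\to(0,\infty)$ be nondecreasing. For integers $j\ge0$, put
$$L_j=a2^j,\qquad h_j=\frac{L_j^{\theta}}{g(2^j-1)}.$$
Divide the indices into *bands* $I_r=\{j\ge 0: 2^r\le\log_2(2L_j)<2^{r+1}\}$, and define
$$\Lambda_a(g)=\sum_{r\ge0}\Big(\sum_{j\in I_r}h_j^{\,q}\Big)^{1/q}.$$

**Theorem 1.1.** *If $\Lambda_a(g)<\infty$, there is an algorithm for MTS in $\mathbb R^D$ that queries once every $a$ steps and is $O_D(\Lambda_a(g))\cdot g$-smooth.*

Our main result is the converse. It also covers algorithms that choose their query times adaptively.

**Theorem 1.2.** *If an algorithm for MTS in $\mathbb R^D$ with $a$-separated queries is $g$-smooth, then $\Lambda_a(g)=O_D(1)$.*

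Thus the smallest achievable multiple of $g$ is $\Theta_D(\Lambda_a(g))\cdot g$, for every $a$ and $g$. Table 1 gives examples. Its negative entries hold even with a prediction at every step.

**Table 1.** Achievable smoothness in $\mathbb R^D$, for fixed $a$ and up to constant factors.

| Growth of $g(\xi)$ | Contribution of band $r$ | Achievable |
|---|---|---|
| $\xi^\theta$ | $2^{r/q}$ | no |
| $\xi^\theta(\log\xi)^{1/q}$ | $1$ | no |
| $\xi^\theta(\log\xi)^{1/q}\log\log\xi$ | $1/r$ | no |
| $\xi^\theta(\log\xi)^{1/q}(\log\log\xi)^{1+\epsilon}$ | $1/r^{1+\epsilon}$ | yes |

As in the guarantee of Abdel Sadek and Eliáš, smoothness refers to all offline solutions. Theorem 1.2 remains true, with a constant depending on $\epsilon$, if it refers only to solutions within a factor $1+\epsilon$ of the optimum.

The logarithmic factors are the price of handling all errors at once. For a single error level, we can treat every space. Let $\Phi(S)$ be the ratio of the largest to the smallest nonzero distance in a finite set $S$, with $\Phi(S)=1$ for a singleton. Define
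$$\kappa_M(s)=\max\{|S|: S\subseteq M,\ |S|\,\Phi(S)\le s\}.$$

**Theorem 1.3.** *On every proper metric space $M$, the best competitive ratio at relative error $\xi$ with $a$-separated queries is $\Theta(\kappa_M(a(1+\xi)))$. The constants are absolute. The lower bound holds even when the error is measured against an optimal solution.*

In $\mathbb R^D$, comparing volumes gives $|S|\le(2\Phi(S)+1)^D$. It also gives $N$-point sets with $\Phi\le2N^{1/D}$ for every $N$. Hence $\kappa_{\mathbb R^D}(s)=\Theta(s^\theta)$, and the optimal consistency is $\Theta(a^\theta)$. Together with the first row of Table 1, this shows that there is no best smoothness function.

Likewise, $\kappa_M(s)=O(s^{1-\epsilon})$ for some $\epsilon>0$ whenever $M$ is doubling. A space that is not doubling contains arbitrarily large sets with $\Phi\le4$, so $\kappa_M(s)=\Theta(s)$. The bound of Abdel Sadek and Eliáš is therefore asymptotically tight exactly on the spaces that are not doubling.

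Configurations of $k$ servers in $\mathbb R^D$ form a space of dimension $kD$. Nevertheless, only $D$ affects the exponent.

**Theorem 1.4.** *Theorem 1.1 holds for $k$-server in $\mathbb R^D$, with constants independent of $k$. Conversely, if $g$-smooth algorithms with $a$-separated queries exist for every $k$, then $\Lambda_a(g)=O_D(1)$. For given $k$, $a$ and $\xi$, the best ratio is $\Theta(\min\{k,(a(1+\xi))^\theta\})$.*

### 1.2 Related work

The closest work is that of Abdel Sadek and Eliáš (2024). It builds on the parsimonious caching algorithms of Im et al. (2022) and the advice algorithm of Emek et al. (2009). For $a=1$, Antoniadis et al. (2020) proved linear smoothness for general MTS, a matching lower bound on uniform metrics, and logarithmic smoothness for randomized caching.

Shin and Vajanopath (2026) study well-separated queries for metric matching. They restart a classical algorithm at each prediction and obtain metric-dependent bounds that are linear in $\eta$. Section 3 uses the same restarting principle, with medians of predictions. Li et al. (2026) use the geometry of the state space to reduce the number of predicted values per step, in a different prediction model.

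Summability conditions are familiar from combining online algorithms. Fiat et al. (1991) showed that ratios $c_j$ against arbitrary paging algorithms are simultaneously achievable exactly when $\sum_j1/c_j\le1$; see also Azar et al. (1993). In our setting, a black-box combination of this kind requires $\sum_jh_j<\infty$. It therefore loses more than a factor $\log\xi$, instead of roughly $(\log\xi)^{1/q}$.

We use the generalized work function algorithm (see Burley, 1996; Sitters, 2014) and the averaging argument of Manasse et al. (1990). For $k$-server, Koutsoupias and Papadimitriou (1995) proved the ratio $2k-1$, recently improved to $k$ by Coester et al. (2026). We use the duality lemma of the former paper and an exchange argument like its proof of quasiconvexity. Covering alternating paths by balls appears in the analysis of online matching by Nayyar and Raghvendra (2017).

## 2 Preliminaries

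We assume that $M$ is proper, meaning that closed balls are compact. Cost functions are lower semicontinuous and not identically infinite. All minima below then exist, and ties are broken by a fixed rule. Guarantees are required for every initial state. We use the name of a solution also for its cost.

### 2.1 Action predictions for MTS

After seeing $\ell_t$, the algorithm may query a prediction $p_t\in M$, provided its previous query was at least $a$ steps earlier. The error of a solution $(o_t)$ is $\eta=\sum d(p_t,o_t)$, summed over the query times.

An algorithm is *$\rho$-competitive at relative error $\xi$* if
$$\mathrm{ALG}\le\rho V+b$$
whenever some offline solution has cost at most $V$ and error at most $\xi V$. The constant $b$ does not depend on the cost functions or predictions. The algorithm is *$g$-smooth* if this holds with $\rho=g(\xi)$ for all $\xi\ge 0$, with the same $b$.

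For concave $g$, this is the usual condition $\mathrm{ALG}\le g(\eta/\mathrm{OFF})\,\mathrm{OFF}+b$, because $Vg(\eta/V)$ is nondecreasing in $V$.

### 2.2 Work functions

Consider an input of length $T$ with optimal cost $R$. Its work functions are $w_0(x)=d(x_0,x)$ and
$$w_t(x)=\min_y\{w_{t-1}(y)+\ell_t(y)+d(y,x)\}.$$
They are 1-Lipschitz and nondecreasing in $t$. An optimal solution ends within distance $R$ of $x_0$, so
$$0\le w_T-w_0\le2R.\tag{1}$$
The algorithm WF chooses $x_t$ to minimize $w_t(x)+\frac12d(x_{t-1},x)$. Put
$$\delta_t=w_t(x_{t-1})-w_{t-1}(x_{t-1}).$$

**Lemma 2.1.** *WF has the following properties.*

1. *$w_t(x_t)\le w_t(y)+\frac12d(x_t,y)$ for all $y$.*
2. *$d(x_0,x_t)\le w_t(x_t)\le4R$.*
3. *Its cost in any time interval $I$ is at most $8R+3\sum_{t\in I}\delta_t$.*

*Proof.* The first property follows from the choice of $x_t$ and the triangle inequality. For the second, take $y=x_0$ and use $w_t(x_0)\le2R$ and $d(x_0,x_t)\le w_t(x_t)$.

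If $y$ attains the minimum defining $w_t(x_t)$, then $w_t(x_t)\ge w_t(y)+d(y,x_t)$. The first property forces $y=x_t$, so $\ell_t(x_t)=w_t(x_t)-w_{t-1}(x_t)$. The choice of $x_t$ also gives
$$w_t(x_t)+\tfrac12d(x_{t-1},x_t)\le w_{t-1}(x_{t-1})+\delta_t.\tag{2}$$
Combining (2) with the first property at time $t-1$ yields $\ell_t(x_t)\le\delta_t$. Summing (2) over $I$ bounds the movement by $8R+2\sum_{t\in I}\delta_t$. ∎

**Lemma 2.2.** *In every space, $\sum_t\delta_t\le34\,\kappa_M(T)R$. In $\mathbb R^D$, we also have $(\sum_t\delta_t^q)^{1/q}\le18R$.*

*Proof.* We may assume $R>0$. Let $\kappa=\kappa_M(T)$ and $\epsilon=8R(\kappa+1)/T$. Take a maximal subset $S$ of $\{x_0,\dots,x_{T-1}\}$ with pairwise distances at least $\epsilon$. Any $\kappa+1$ of its points would have $\Phi\le8R/\epsilon=T/(\kappa+1)$, so $|S|\le\kappa$.

The function $w_t-w_{t-1}$ is nonnegative and 2-Lipschitz. Hence $\delta_t\le2\epsilon+\sum_{z\in S}(w_t-w_{t-1})(z)$. By (1), the sum over $t$ is at most $2\epsilon T+2R\kappa\le34\kappa R$.

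In $\mathbb R^D$, the same function is at least $\delta_t/2$ on the ball $B(x_{t-1},\delta_t/4)$. Since $\delta_t\le2R$, this ball lies in $B(x_0,9R/2)$. Integrating (1) over the latter ball gives
$$\sum_t\frac{\delta_t}{2}\Big(\frac{\delta_t}{4}\Big)^D\le2R\Big(\frac{9R}{2}\Big)^D,$$
which implies the second claim. ∎

## 3 Known prediction error

For an integer $m\ge1$, the algorithm $\mathrm{Restart}_m$ queries at multiples of $a$ and divides time into blocks of $am$ steps. In each block $B$, it runs a fresh copy of WF from an *anchor* $z_B$. The first anchor is $x_0$. Each later anchor minimizes the sum of distances to the $m$ predictions of the preceding block.

Fix an offline solution and write
$$K_m=\mathrm{OFF}+\eta/m.$$
Let $\gamma_B$ be the distance from $z_B$ to the state of OFF just before $B$. Let $R_B$ be the optimal cost of serving $B$ from $z_B$.

**Lemma 3.1.** *We have $\sum_B\gamma_B\le2K_m$ and $\sum_BR_B\le3K_m$. The distances between consecutive anchors sum to at most $5K_m$.*

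*Proof.* The first block has $\gamma_B=0$. Otherwise, let $B'$ precede $B$, and let $o$ be the state of OFF at the end of $B'$. Summing over the predictions in $B'$,
$$m\gamma_B\le\sum\big(d(z_B,p_t)+d(p_t,o)\big)\le2\sum d(p_t,o)\le2\eta(B')+2m\,\mathrm{OFF}(B').$$
This proves the first claim. The others follow from $R_B\le\gamma_B+\mathrm{OFF}(B)$ and $d(z_{B'},z_B)\le\gamma_{B'}+\mathrm{OFF}(B')+\gamma_B$. ∎

*Proof of the upper bound in Theorem 1.3.* We may charge the algorithm for returning to its anchor after each block, which at most doubles the cost of the block. Lemmas 2.1, 2.2 and 3.1 then give
$$\mathrm{Restart}_m\le O(\kappa_M(am))\,K_m.$$
Choose $m=\lfloor1+\xi\rfloor$. If $\mathrm{OFF}\le V$ and $\eta\le\xi V$, then $K_m\le2V$. ∎

## 4 Unknown prediction error

We prove Theorem 1.1 by combining the algorithms $\mathrm{Restart}_{2^j}$ with a procedure called Auction.

Time is divided into *slots*. Slot $s$ has a *hub* $z_s$, known when the slot begins, with $z_1=x_0$. There are experts with weights $f_j>0$ satisfying $\sum_jf_j\le1$. Before slot $s$, expert $j$ announces an opening bid $\beta_{j,s}\ge0$. It then serves the slot online, starting from $z_s$, at total cost $c_{j,s}$.

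Its current bid $b_j$ equals $\beta_{j,s}$ as long as its cost in the slot, including the current step, is at most $\beta_{j,s}$. After that, $b_j$ is this cost rounded up to a number of the form $2^i$ with $i\in\mathbb Z$.

> **Algorithm 1: Auction.** Initially, $U=0$ and $F_j=0$ for all $j$.
>
> 1. At the first step of a slot, select and follow an expert minimizing
> $$\pi_j=\max\{U+b_j,\ (F_j+b_j)/f_j\}.$$
> 2. Whenever the bid of the selected expert $i$ rises, add its old bid to $F_i$. Select again by the same rule before serving the step.
> 3. At the end of the slot, add the selected expert's bid to $U$.

The following two lemmas are proved in Section 4.1.

**Lemma 4.1.** *Let $E_j$ be the sum of $c_{j,s}$ over the slots with $c_{j,s}>\beta_{j,s}$. For every $j$, Auction pays at most*
$$\sum_sd(z_s,z_{s+1})+O\Big(\sum_s\beta_{j,s}+\frac{E_j+\max_s\beta_{j,s}}{f_j}\Big).$$

Call a set $G$ of indices a *group* if its least element $i$ satisfies $2^{j-i}\le\sqrt{L_i}$ for all $j\in G$. Put $H_G=(\sum_{j\in G}h_j^q)^{1/q}$.

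**Lemma 4.2.** *For each group $G$, there is an algorithm that pays at most*
$$O_D(H_G/h_j)\,L_j^\theta K_{2^j}$$
*for every $j\in G$ and every offline solution. It agrees with WF during the first $L_{\min G}$ steps.*

*Proof of Theorem 1.1.* Split each band greedily into groups. If its first block length is $\tau$, all its block lengths are below $2\tau^2$. From one group to the next, the first length at least doubles and is at least raised to the power $3/2$. A fourth group would thus start at length at least $2\tau^{9/4}$. So each band has at most three groups, and $\sum_GH_G\le3\Lambda$, where $\Lambda=\Lambda_a(g)$.

Apply Auction to the algorithms of Lemma 4.2, with a single slot, opening bids zero, and weights $H_G/(3\Lambda)$. The minimum in its selection rule exists. Indeed, at any time all but finitely many experts have the same bid and $F_G=0$, and their weights tend to zero.

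By the two lemmas, for every $j$ the cost is at most
$$O_D(\Lambda/h_j)\,L_j^\theta K_{2^j}=O_D(\Lambda)\,g(2^j-1)\,K_{2^j}.$$
Given $\xi$, choose $j$ with $2^j-1\le\xi<2^{j+1}-1$. Then $g(2^j-1)\le g(\xi)$. Moreover, $K_{2^j}\le3V$ whenever $\mathrm{OFF}\le V$ and $\eta\le\xi V$. ∎

### 4.1 Analysis of Auction

*Proof of Lemma 4.1.* Following an expert while its bid is $b$ costs at most $2b$, including travel from and back to the hub. Apart from travel between hubs, the total cost is thus at most the final value of $2(U+\sum_iF_i)$.

Fix $j$. In a slot with $c_{j,s}\le\beta_{j,s}$, its bid never rises. In any other slot, its distinct bids sum to at most $5c_{j,s}$. At every selection, therefore,
$$(F_j+b_j)/f_j\le P:=(5E_j+\max_s\beta_{j,s})/f_j.$$
Let $Q_s$ be the sum of the final bids of $j$ in slots $1,\dots,s$. Its final value $Q$ is at most $\sum_s\beta_{j,s}+2E_j$.

We claim that $U\le P+Q_s$ after slot $s$. By induction, each expert $i$ selected during that slot satisfies $\pi_i\le\pi_j\le P+Q_s$. Applying this to the last selection proves the claim. The same inequality shows that $F_i\le f_i(P+Q)$ after each increase of $F_i$. Hence $2(U+\sum_iF_i)\le4(P+Q)$. ∎

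*Proof of Lemma 4.2.* Let $i=\min G$ and $\tau=L_i$. The slots and hubs are the blocks and anchors of $\mathrm{Restart}_{2^i}$. Expert $j$ starts each slot at the hub and then uses the states of $\mathrm{Restart}_{2^j}$. A full block of this expert contains $n_j=2^{j-i}$ slots. Set
$$f_j=\frac12\Big(\frac{h_j}{H_G}\Big)^q+\frac1{4n_j}.$$
These weights sum to at most one.

Fix $j$, drop it from the notation, and write $K=K_{2^j}$. For a block $B$ of this expert, let $\|c\|_B=(\sum_{s\subseteq B}c_s^q)^{1/q}$. Lemma 2.1 gives
$$c_s\le d(z_s,z_B)+12R_B+3\sum_{t\in s}\delta_t.$$
By Hölder's inequality and Lemma 2.2,
$$\|c\|_B\le\sum_{s\subseteq B}d(z_s,z_B)+O(n+\tau^\theta)R_B.$$
Also, $d(z_s,z_B)\le\gamma_s+\mathrm{OFF}(B)+\gamma_B$. By Lemma 3.1 and $K_{2^i}\le nK$, these distances sum to at most $5nK$ over the whole input. Since $n\le\sqrt\tau\le\tau^\theta$, we obtain
$$\sum_B\|c\|_B=O(\tau^\theta K).\tag{3}$$
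Travel between hubs costs at most $5K_{2^i}=O(\tau^\theta K)$ as well.

It remains to choose the opening bids. Put $\nu=4nf\ge1$. Within a block, let $\Gamma_s$ be the sum of $c_{s'}^q$ over its slots up to $s$, starting from zero. The expert opens with
$$\beta_s=(\Gamma_{s-1}/\nu)^{1/q}.$$
Each opening bid in $B$ is at most $\|c\|_B$, and their sum is at most $n^\theta f^{-1/q}\|c\|_B$.

If $c_s>\beta_s$, then $\Gamma_s\le2\nu c_s^q$. Consequently,
$$c_s\le(2\nu)^\theta\,\frac{\Gamma_s-\Gamma_{s-1}}{\Gamma_s^\theta}\le q(2\nu)^\theta\big(\Gamma_s^{1/q}-\Gamma_{s-1}^{1/q}\big).$$
Block $B$ therefore contributes at most $q(8nf)^\theta\|c\|_B$ to $E_j$. Since $\theta-1=-1/q$, Lemma 4.1 and (3) bound the total cost by $O_D(f^{-1/q}(n\tau)^\theta K)$. Finally, $n\tau=L_j$ and $f^{-1/q}\le2H_G/h_j$. ∎

## 5 Lower bounds

Our adversaries choose a finite set $S$ containing the initial state. In an *ordinary step* $t$, the cost is zero on $S\setminus\{x_{t-1}\}$ and infinite elsewhere. We call the algorithm's position $x_{t-1}$ the *forbidden point*. Throughout, $A$ denotes the algorithm's cost over $T$ steps. It tends to infinity with $T$.

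**Observation 5.1** (Manasse et al., 1990). *Let $C\subseteq S$ with $|C|\ge2$. In an interval of ordinary steps, let $y_1,y_2,\dots$ be the successive forbidden points that lie in $C$. There is a feasible trajectory within $C$, with freely chosen start, of length at most $\sum_id(y_i,y_{i+1})/(|C|-1)$.*

To see this, place a token on each point of $C\setminus\{y_1\}$. When $y_{i+1}\ne y_i$ is forbidden, move its token to $y_i$. Choose the token that travels least.

### 5.1 Known prediction error

*Proof of the lower bound in Theorem 1.3.* Choose $S$ with $N=\kappa_M(a(1+\xi))$ points and $N\Phi(S)\le a(1+\xi)$. No ratio is below one, so assume $N\ge2$. Let $\epsilon$ and $\Delta$ be the smallest and largest distances between distinct points of $S$.

Suppose first that $\xi\ge1$. Play $T$ ordinary steps and answer every query with $x_0$. Then $A\ge\epsilon T$. Append a step with cost $\Delta(T/a+1)/\xi$ on $S$ and infinite cost elsewhere. Every feasible solution has error at most $\Delta(T/a+1)$, so every optimal solution has relative error at most $\xi$. By Observation 5.1 and $\Phi(S)\le2a\xi/N$,
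$$\mathrm{OPT}\le\frac{A}{N-1}+\frac{\Delta T}{a\xi}+2\Delta\le\frac{4A}{N}+2\Delta.$$

Now suppose $\xi<1$, so that $\Phi(S)\le2a/N$. Answer a query in an ordinary step with the last state $p$ of an optimal solution for the current prefix. Then insert a step in which only $p$ is allowed, at cost zero. If the algorithm queries in the inserted step, answer $p$ again.

The inserted steps cut the input into at most $T/a+2$ pieces. Concatenating optimal solutions of the pieces that end at the announced states gives an optimal solution with error zero. At least half of the steps are ordinary, so $A\ge\epsilon T/2$. Applying Observation 5.1 to each piece,
$$\mathrm{OPT}\le\frac{A}{N-1}+\Delta(T/a+2)\le\frac{6A}{N}+2\Delta.$$
In both cases, letting $T\to\infty$ gives a ratio of at least $N/6$. ∎

### 5.2 Unknown prediction error

We place clusters of points at increasing distances from the origin and always predict the origin. Each cluster supports an offline solution, which is cheap unless the algorithm spends a large share of its cost there.

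Clusters belonging to one band have the same spacing, which produces the inner norm in $\Lambda_a$. Different bands are so far apart that an inner solution can afford to return to the prediction whenever the algorithm visits an outer band. This produces the outer sum.

**The construction.** Put $u_r=\lfloor(2^r-1)/q\rfloor$ and $v_r=\lceil2^{r+1}/q\rceil$. Then
$$2^{qu_r}\le L_j\le2^{qv_r}\qquad(j\in I_r).\tag{4}$$
Fix an integer $c$ with $2^{c-1}>q+1$. Since $u_{r+c}/v_r\to2^{c-1}$, there is $r_0$, depending only on $D$, such that
$$u_r\ge1\quad\text{and}\quad u_{r'}-r'\ge(q+1)v_r\qquad(r\ge r_0,\ r'\ge r+c).\tag{5}$$

Let $\mathcal R$ be a finite nonempty set of integers that are at least $r_0$ and pairwise at least $c$ apart. The sets $J_r=\{u_r,\dots,v_r\}$ for $r\in\mathcal R$ are disjoint. For $e\in J_r$, put $\rho_e=2^{e-r}$. By (5), these radii are distinct powers of two and increase with $e$.

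Take a ball of radius $\rho_e$ whose center has norm $8\rho_e$. Inside it, choose a cluster $C_e$ of $2^{eD}$ points with pairwise distances at least $2^{-r}$. This is possible by comparing volumes, since balls of radius $2^{-r}$ around a maximal separated set cover the ball.

Let $S$ consist of all clusters and the origin, where the algorithm starts. Points of $C_e$ with $e\in J_r$ have *level* $r$. The origin has level $\min\mathcal R$. The norms of points in $C_e$ lie in $[7\rho_e,9\rho_e]$, which gives two facts:

- The distance from $C_e$ to $S\setminus C_e$ is at least $2\rho_e\ge\operatorname{diam}C_e$.
- Every move from a point of level $r$ costs at least $2^{-r}$.

Play $T$ ordinary steps and answer every query with the origin. Take $T$ large enough that $A\ge2b$ and $A\ge2^{(q+1)e}$ for all cluster indices $e$.

Let $A_e$ be the cost of the steps starting in $C_e$. Let $T_r$ be the number of steps starting at level at most $r$. Define
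$$\alpha_e=\frac{A_e}{A}+2^{-e},\qquad \sigma_r=\frac{2^{-r}T_r}{A}+\sum_{e\in J_r}\alpha_e.$$
By the second fact, each step contributes at most twice its cost to $\sum_r2^{-r}T_r$. Also, $\sum_e\alpha_e\le2$. Hence
$$\sum_{r\in\mathcal R}\sigma_r\le4.\tag{6}$$

**Lemma 5.2.** *For every $r\in\mathcal R$ and $e\in J_r$, there is an offline solution with*
$$\mathrm{OFF}\le38\,\alpha_e2^{-eD}A,\qquad \eta\le\big(18\,\alpha_e2^{-eD}+9\,\sigma_r2^e/a\big)A.$$

*Proof.* Consider two successive forbidden points in $C_e$. Their distance is at most the cost of the step in which the first was forbidden. Indeed, that step either moves to the second point or leaves the cluster, and leaving costs at least $\operatorname{diam}C_e$. Observation 5.1 therefore gives a trajectory in $C_e$ of length at most
$$A_e/(2^{eD}-1)\le2\alpha_e2^{-eD}A.$$

Call a step *inner* if its forbidden point has level at most $r$. Our solution follows this trajectory during inner steps and stays at the origin otherwise. It is feasible because the origin is forbidden only in inner steps.

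Let $Z$ be the number of maximal runs of inner steps. Each run except possibly the last ends with the algorithm moving to a level above $r$. By (5) and the first fact, this move costs at least $2^{(q+1)e}$. Thus $Z\le1+A2^{-(q+1)e}\le2A2^{-(q+1)e}$, and
$$Z\rho_e\le2A\,2^{-qe}\le2\alpha_e2^{-eD}A.\tag{7}$$
Trips from and to the origin cost at most $18Z\rho_e$, which proves the cost bound.

At most $T_r/a+Z$ queries occur in inner steps. Each has error at most $9\rho_e$, and all other queries have error zero. The error bound follows from (7) and $\rho_eT_r\le2^e\sigma_rA$. ∎

*Proof of Theorem 1.2.* Fix $r\in\mathcal R$ and $j\in I_r\setminus\{0\}$. Put $\xi=2^j-1$, so that $\xi\ge1$ and $a\xi\ge L_j/2$. For any $e\in J_r$, the solution of Lemma 5.2 satisfies
$$\mathrm{OFF}+\eta/\xi\le V:=56\big(\alpha_e2^{-eD}+\sigma_r2^e/L_j\big)A.$$
Smoothness gives $A/2\le A-b\le g(\xi)V$. Writing $\lambda=2^eL_j^{-1/q}$, we get
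$$h_j\le112\big(\alpha_e\lambda^{-D}+\sigma_r\lambda\big).\tag{8}$$

Let $e(j)$ be the least $e\in J_r$ with $\alpha_e\le\sigma_r2^{qe}/L_j$. It exists by (4), because $\alpha_{v_r}\le\sigma_r$. Put $\mu_j=2^{qe(j)}/L_j$. For $e=e(j)$, the first term in (8) is at most the second, so
$$h_j^q\le(224\,\sigma_r)^q\mu_j.$$

If $e(j)=u_r$, then $\mu_j\le1$ by (4). If $e(j)=e>u_r$, minimality gives $\mu_j<2^q\alpha_{e-1}/\sigma_r$. For a fixed value of $e(j)$, the numbers $\mu_j$ are distinct terms of a geometric sequence with ratio $1/2$. Their sum is at most twice the largest of them. Consequently,
$$\sum_{j\in I_r\setminus\{0\}}\mu_j\le2+2^{q+1}\sum_{e\in J_r}\frac{\alpha_e}{\sigma_r}\le2+2^{q+1}.$$
Together with (6), this yields
$$\sum_{r\in\mathcal R}\Big(\sum_{j\in I_r\setminus\{0\}}h_j^q\Big)^{1/q}\le O(1)\sum_{r\in\mathcal R}\sigma_r=O(1).$$

The constant does not depend on $\mathcal R$. The bound therefore extends to all $r\ge r_0$ in each of the $c$ residue classes modulo $c$.

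Only $O_D(1)$ indices remain, namely $j=0$ and those in the bands below $r_0$. Each has $h_j=O(1)$, by Theorem 1.3 with $\xi=2^j-1$. Hence $\Lambda_a(g)=O_D(1)$. ∎

**Nearly optimal solutions.** Suppose smoothness is required only against $(1+\epsilon)$-optimal solutions, where $0<\epsilon\le1$. Before applying it to a pair $(j,e)$, append one step with constant cost $V/\epsilon$. The solution of Lemma 5.2, staying in place, is now $(1+\epsilon)$-optimal. Its error grows by at most $9\rho_e$, which is $O(V)$ by (7). The algorithm still pays at least $A$. Thus (8), and with it the theorem, holds with an additional factor $O(1/\epsilon)$.

## 6 The $k$-server problem

States are now multisets of $k$ points of $\mathbb R^D$, with the minimum-cost matching distance. A request $r_t$ has cost zero on configurations containing it and infinite cost elsewhere.

Section 4 used the dimension only through the second bound of Lemma 2.2. We prove the following replacement.

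**Lemma 6.1.** *For $k$-server in $\mathbb R^D$, WF satisfies $(\sum_t\delta_t^q)^{1/q}\le96R$ for every $k$.*

For a work function $w$ and a point $y$, define
$$w^y(X)=\min_{Y\ni y}\{w(Y)+d(Y,X)\},\qquad \Psi(w,y)=\min_X\Big\{w(X)-\sum_{x\in X}\|x-y\|\Big\}.$$
We use the duality lemma in the following form.

**Proposition 6.2** (Koutsoupias and Papadimitriou, 1995). *For every $k$-server work function $w$ and every point $y$,*
$$\max_X\{w^y(X)-w(X)\}=\Psi(w^y,y)-\Psi(w,y).$$

*Proof of Lemma 6.1.* Normalize the unit ball to have volume one. Let $\Omega$ be the union of the balls $B(r_t,\delta_t/8)$ with $\delta_t>0$. We first show that $\operatorname{vol}\Omega\le(12R)^D$.

The value $w_{t-1}(X)$ is the minimum cost of a perfect matching between the following two sets. The *sources* are the initial server positions and requests $1,\dots,t-1$. The *targets* are these requests and the points of $X$. A target request must be matched to an initial position or an earlier request. Let $\mathcal M$ be an optimal such matching for the configuration $X$ of WF at time $t-1$.

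An optimal solution for the entire input similarly gives a matching $\mathcal M^*$ of all requests to distinct earlier sources. Place at each request a mass equal to the length of its edge in $\mathcal M^*$. The total mass is at most $R$.

Start at target request $t$ and alternately follow edges of $\mathcal M^*$ and $\mathcal M$. This path is simple and ends at some $x\in X$. Let $P^*$ and $P$ be the total lengths of its edges in the two matchings. Exchanging these edges gives a valid matching for $X'=X-x+r_t$, so
$$w_{t-1}(X')\le w_{t-1}(X)-P+P^*,\qquad d(X,X')\le P+P^*.$$
The first property of Lemma 2.1 implies $P-P^*\le(P+P^*)/2$, and hence $P\le3P^*$. Since $r_t\in X'$, the same two inequalities give $\delta_t\le2P^*$.

The ball $B(r_t,4P^*)$ therefore contains both the whole path and $B(r_t,\delta_t/8)$. Its mass is at least a quarter of its radius. By the Vitali covering lemma, this finite family of balls has a disjoint subfamily whose threefold enlargements cover $\Omega$. The radii in the subfamily sum to at most $4R$. Thus $\operatorname{vol}\Omega\le(12R)^D$.

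Next, moving one server shows that $|w^y-w^{r_t}|\le2\|y-r_t\|$ pointwise. Using this twice with $w=w_{t-1}$, together with Proposition 6.2,
$$\Psi(w_t,y)-\Psi(w,y)\ge\Psi(w^y,y)-\Psi(w,y)-2\|y-r_t\|\ge\delta_t-4\|y-r_t\|.$$
For each $y$, the increments on the left are nonnegative, and by (1) they sum to at most $2R$. Integrating over $\Omega$ gives
$$\sum_t\frac{\delta_t}{2}\Big(\frac{\delta_t}{8}\Big)^D\le2R\,(12R)^D,$$
which proves the lemma. ∎

*Proof of Theorem 1.4.* With Lemma 6.1, the proof of Theorem 1.1 applies unchanged. Hölder's inequality and Section 3 also give $\mathrm{Restart}_m\le O((am)^\theta)K_m$. The alternative bound $O(k)$ follows from the $(2k-1)$-competitive algorithm of Koutsoupias and Papadimitriou (1995).

For the lower bounds, we may assume that the algorithm is lazy, moving a server only to serve an uncovered request. On a set $S$ of $k+1$ points, its configuration is then described by the one uncovered point. The distance between two configurations is the distance between their uncovered points. Requesting the uncovered point is exactly an ordinary step of Section 5.

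For given $\xi$, let $N=\min\{k+1,\kappa_{\mathbb R^D}(a(1+\xi))\}$, and again assume $N\ge2$. Take an $N$-point set $C$ with $N\Phi(C)\le a(1+\xi)$. Extend it to $k+1$ points without decreasing its smallest distance. Play only ordinary steps, and always predict an uncovered point in $C$ other than the current request.

Observation 5.1 gives a solution within $C$ of cost at most $A/(N-1)+\Delta$ and error at most $\Delta(T/a+1)$, where $\Delta=\operatorname{diam}C$. If $\xi\ge1$, take $V=\mathrm{OFF}+\eta/\xi$. If $\xi<1$, remove the error by a detour of cost at most $2\Delta$ at each query, and take $V$ to be the resulting cost. In both cases $V\le6A/N+3\Delta$, so the ratio is $\Omega(N)$.

Finally, suppose that $g$-smooth algorithms exist for every $k$. The bound just proved gives $h_j=O(1)$ for all $j$. The construction of Section 5.2 uses only ordinary steps, so it applies with $k=|S|-1$. Hence $\Lambda_a(g)=O_D(1)$. ∎

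## 7 Conclusions

For deterministic algorithms, the linear dependence on the query gap and on the prediction error can be improved exactly when the state space is doubling. In $\mathbb R^D$, the series $\Lambda_a(g)$ determines all achievable smoothness functions up to a factor depending on $D$, for both MTS and $k$-server.

We have not determined the corresponding test for randomized algorithms. We also leave open whether the logarithmic loss persists when error is measured only against exactly optimal solutions.

## References

- K. Abdel Sadek and M. Eliáš. Algorithms for caching and MTS with reduced number of predictions. *ICLR*, 2024. arXiv:2404.06280.
- A. Antoniadis, C. Coester, M. Eliáš, A. Polak, and B. Simon. Online metric algorithms with untrusted predictions. *ICML*, 2020.
- Y. Azar, A. Broder, and M. Manasse. On-line choice of on-line algorithms. *SODA*, 1993.
- A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *J. ACM*, 1992.
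- W. Burley. Traversing layered graphs using the work function algorithm. *J. Algorithms*, 1996.
- C. Coester, E. Koutsoupias, and M. Zbysiński. The $k$-server conjecture is true. arXiv:2609.15979, 2026.
- Y. Emek, P. Fraigniaud, A. Korman, and A. Rosén. Online computation with advice. *ICALP*, 2009.
- A. Fiat, R. Karp, M. Luby, L. McGeoch, D. Sleator, and N. Young. Competitive paging algorithms. *J. Algorithms*, 1991.
- S. Im, R. Kumar, A. Petety, and M. Purohit. Parsimonious learning-augmented caching. *ICML*, 2022.
- E. Koutsoupias and C. Papadimitriou. On the $k$-server conjecture. *J. ACM*, 1995.
- S. Li, Y. Li, and K. He. Compressing value predictions for learning-augmented metrical task systems. arXiv:2609.33580, 2026.
- M. Manasse, L. McGeoch, and D. Sleator. Competitive algorithms for server problems. *J. Algorithms*, 1990.
- K. Nayyar and S. Raghvendra. An input sensitive online algorithm for the metric bipartite matching problem. *FOCS*, 2017.
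- Y. Shin and P. Vajanopath. Parsimonious learning-augmented online metric matching. arXiv:2605.26886, 2026.
- R. Sitters. The generalized work function algorithm is competitive for the generalized 2-server problem. *SIAM J. Comput.*, 2014.
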